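# Exact Small-Gain and Frequency-Domain Conditions for String Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis, Theodosis and Papageorgiou proved that a homogeneous bidirectional string is $L^p$ string stable when the linear gains of one component satisfy $\gamma+\delta<1$. We replace this condition by exact ones, for stability estimates that vanish with the data. Given a continuous monotone nonlinear gain, strictly increasing in its upstream argument, we determine when all strings with that gain are string stable. For linear gains the exact condition is $\gamma+\delta\le1$, and we find the optimal length-independent input gains. For an individual string with unrestricted inputs, a block small-gain condition is equivalent to exponential attenuation along the string. For linear strings of stable components coupled through a scalar output, we characterize $L^p$ string stability for every $p\in[1,\infty]$: there is one condition for $p=2$ and a strictly stronger one for all $p\ne2$. With two-dimensional outputs, the set of string stable parameters need not be semialgebraic.

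## 1. Introduction

String stability asks that the response of a chain of systems to inputs at its ends be bounded independently of the length of the chain ([12], [16]). Small-gain theorems ([4], [7], [10]) suit this question, because they require information about one component only.

For nonlinear bidirectional strings, Karafyllis, Theodosis and Papageorgiou [8, Theorem 1] showed that $\gamma+\delta<1$ is sufficient, where $\gamma,\delta$ are the $L^p$ gains of a component with respect to its two neighbors. They also gave one-sided and Lyapunov-based criteria, and they asked for necessary conditions, in particular for linear strings. Nonlinear gains are covered by the infinite-network theorems of [10]. These give stronger conclusions, but require the total gain to be below the identity at every signal level. Small-gain conditions on overlapping intervals appear in [14], and a finite-step condition that is necessary for exponential input-to-state stability of discrete-time networks appears in [11].

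Linear bidirectional strings have been studied mostly in $L^2$. The wave transfer functions used below, and the requirement that their moduli not exceed one, appear in [9]; see also [5]. Yamamoto and Smith [19] obtained length-independent bounds for intermass displacements in symmetric mass chains, including the effect of reflections at the ends.

This paper contains three groups of results.

- Theorems 1 and 2 give the exact conclusions that can be drawn from a component-wise gain estimate. Necessity refers here to the class of all strings with the given gain. Theorem 2 strengthens Theorems 1–3 of [8]. Theorem 1 treats continuous monotone gains that are strictly increasing in the upstream argument, and it allows the total gain to exceed the identity at almost every level.
- Theorem 3 concerns an individual nonlinear string with unrestricted inputs. It shows that a small-gain condition on blocks is equivalent to exponential attenuation. The idea comes from finite-volume criteria in statistical mechanics ([3], [13]), and the converse uses the energy argument behind Saint-Venant's principle [18].
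- Theorem 4 answers the question of [8] for linear strings with stable components and scalar coupling. Its one-directional case is a continuous-time form of Thomée's theorem on difference schemes ([2], [17]), whose multiplier method we use. The additional work concerns the reflections and the branch points of the wave transfer functions. Proposition 1 shows that vector coupling admits no finite algebraic test.

Section 2 fixes the stability notion. Sections 3 and 4 state the trajectory-based and frequency-domain criteria, and Section 5 treats a vehicle platoon. The proofs are collected in Section 6, and Section 7 lists what remains open.

**Notation and Basic Notions.**

* $\mathbb R_+=[0,\infty)$, $j$ is the imaginary unit, and $\sqrt{\cdot}$ is the principal root.
* For fixed $p\in[1,\infty]$, $\|y\|_t$ is the $L^p$ norm of $y$ on $[0,t]$.
* $\mho(\Omega)$ is the set of measurable signals on $\mathbb R_+$ whose values on each bounded interval lie a.e. in a compact subset of $\Omega$. A system is forward complete if its solutions exist on $\mathbb R_+$ for all initial states and all such inputs.
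* $K_\infty$ is the class of increasing homeomorphisms of $\mathbb R_+$. Every non-decreasing function $\mathbb R_+\to\mathbb R_+$ that tends to $0$ at $0$ has a majorant in $K_\infty$.

## 2. Strings and Their Stability

Let $D\subseteq\mathbb R^k$ be open, and let $\Omega,S\subseteq D$ contain $0$. Let $f:D^3\to\mathbb R^k$ be locally Lipschitz and $h:D\to\mathbb R^m$ continuous, with $h(0)=0$. A string is the family

$$(\Sigma_n):\quad \dot x_i=f(x_{i-1},x_i,x_{i+1}),\quad i=1,\dots,n,\qquad x_0=u\in\Omega,\quad x_{n+1}=w\in S. \tag{2.1}$$

We write $\xi=(\xi_1,\dots,\xi_n)$ for the initial state, and $y_i=h(x_i)$, $Y_i=Y_i(t)=\|y_i\|_t$ for $i=0,\dots,n+1$. Estimates for the $Y_i$ are meant for all $t\ge0$, $\xi\in D^n$, $u\in\mho(\Omega)$ and $w\in\mho(S)$. The symbols $Q,Q_n$ denote continuous non-negative functions on $D,D^n$ that vanish at $0$.

**Definition 1 (String Stability):** *The string is $L^p$ string stable if every $(\Sigma_n)$ is forward complete and there are $a_1,a_2\in K_\infty$, independent of $n$, and functions $Q_n$ such that*

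$$Y_i\le a_1(Y_0)+a_2(Y_{n+1})+Q_n(\xi),\qquad i=1,\dots,n. \tag{2.2}$$

*It is $L^p$ one-sided string stable if this holds with $S=\{0\}$.*

**Remark on Definition 1:** This is the definition of [8] with the added normalization $a_1(0)=a_2(0)=Q_n(0)=0$. A study of necessity needs some such requirement. Since $K_ns\le s^2+K_n^2$, without it any string with finite gains $K_n$ would satisfy (2.2), however fast $K_n$ grows. The criteria of [8] yield the normalized estimate whenever their functions $Q$ or $V$ vanish at $0$.

## 3. Exact Trajectory-Based Criteria

A *gain* is a continuous function $\Gamma:\mathbb R_+^2\to\mathbb R_+$ with $\Gamma(0,0)=0$, strictly increasing in its first argument and non-decreasing in its second. A string *has $L^p$ gain $\Gamma$* if every $(\Sigma_n)$ is forward complete and there is $Q$ with the following property. For all $\xi\in D$ and $u,w\in\mho(D)$, the solution of $\dot x=f(u,x,w)$, $x(0)=\xi$, exists for all $t\ge0$ and satisfies

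$$\|h(x)\|_t\le\Gamma\big(\|h(u)\|_t+Q(\xi),\ \|h(w)\|_t+Q(\xi)\big)+Q(\xi). \tag{3.1}$$

A *profile* is a finite or infinite sequence $s_0,s_1,\dots$ in $\mathbb R_+$ with $s_i\ge\Gamma(s_{i-1},s_{i+1})$ at every interior index. A *valley* is a finite profile that attains its minimum at an interior index. Consider the following conditions.

**(G1)** $\Gamma(s,s)\le s$ for arbitrarily small $s>0$.

**(G2)** For every $R>0$ there is a valley whose two end values exceed $R$.

**(G3)** For every $n$ and $q>0$ there are $s_0,\dots,s_{n+1}\ge q$ with $s_i\ge\Gamma(s_{i-1},s_{i+1})+q$ for $i=1,\dots,n$.

**(G4)** There are infinite non-increasing profiles with $s_0>0$ arbitrarily small, and also with $s_0$ arbitrarily large.

**Theorem 1 (Exact component-wise conditions for nonlinear gains):** *Let $p\in[1,\infty]$ and let $\Gamma$ be a gain.*

**(a)** *All strings with $L^p$ gain $\Gamma$ are $L^p$ string stable if and only if (G1), (G2) and (G3) hold.*

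**(b)** *All strings with $L^p$ gain $\Gamma$ are $L^p$ one-sided string stable if and only if (G3) and (G4) hold.*

The conditions are often easy to check. Suppose that $\Gamma(s,s)\le s$ for arbitrarily large $s$. Then constant sequences give (G2). If also $\Gamma(r+\tau,s)\ge\Gamma(r,s)+\varepsilon\tau$ for some $\varepsilon>0$ and all $r,s,\tau\ge0$, then (G3) follows. Indeed, take $s_i=s-d_i$ at a large such level $s$, where $d_n=d_{n+1}=0$ and $\varepsilon d_{i-1}=d_i+q$ for $i=1,\dots,n$.

For instance, Theorem 1 gives string stability for

$$\Gamma(r,s)=\gamma(r)+\gamma(s),\qquad \gamma(s)=\tfrac s2+\tfrac s{10}\sin^2(\log s).$$

Here $\Gamma(s,s)>s$ for all $s>0$ except the levels $e^{l\pi}$, $l\in\mathbb Z$, where equality holds.

The hypothesis of [8] is the linear estimate

$$\|h(x)\|_t\le\gamma\|h(u)\|_t+\delta\|h(w)\|_t+Q(\xi),\qquad\gamma,\delta\ge0. \tag{3.2}$$

For $4\gamma\delta\le1$, put

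$$\lambda=\frac{2\gamma}{1+\sqrt{1-4\gamma\delta}},\qquad \mu=\frac{2\delta}{1+\sqrt{1-4\gamma\delta}}.$$

Let $J$ be the $n\times n$ matrix with $\gamma$ on the subdiagonal, $\delta$ on the superdiagonal and zeros elsewhere. As in [8], let $\theta(\gamma,\delta)=\gamma+\delta$ if $\delta<\gamma$, and $\theta(\gamma,\delta)=2\sqrt{\gamma\delta}$ otherwise.

**Theorem 2 (Exact conditions and optimal estimates for linear gains):** *Let $p\in[1,\infty]$. Suppose that every $(\Sigma_n)$ is forward complete and that the component satisfies (3.2) in place of (3.1). If $4\gamma\delta\le1$, then*

$$Y_i\le\lambda^iY_0+\mu^{n+1-i}Y_{n+1}+\sum_{l=1}^n\big((I-J)^{-1}\big)_{il}\,Q(\xi_l). \tag{3.3}$$

*The string is $L^p$ string stable if $\gamma+\delta\le1$, and $L^p$ one-sided string stable if $\theta(\gamma,\delta)\le1$. For any other pair $(\gamma,\delta)$, the respective conclusion fails for some string satisfying (3.2). The coefficient $\lambda^i$ cannot be replaced by a smaller one independent of $n$, and symmetrically for $\mu$.*

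Estimate (3.3) does not use $Q(0)=0$. The input gain $\gamma/(1-\gamma-\delta)$ of [8] diverges as $\gamma+\delta\to1$, while here $\lambda\le1$. For $\gamma=\delta=0.49$, the bound drops from $24.5$ to less than $0.82$.

An individual string may be string stable although its component gains are large. The next result detects this by using blocks of components. We say that $(\Sigma_n)$ has *finite gain* if $Y_i\le K_n(Y_0+Y_{n+1})+Q_n(\xi)$ for some $K_n,Q_n$ and all $i$.

**Theorem 3 (Block small-gain condition and its converse):** *Let $p\in[1,\infty]$ and $\Omega=S=D$, and let every $(\Sigma_n)$ be forward complete. The following are equivalent.*

**(i)** *There are an integer $L\ge1$ and $\gamma,\delta\ge0$ with $\gamma+\delta<1$ such that $(\Sigma_n)$ has finite gain for $n\le2L-2$, and*

$$Y_L\le\gamma Y_0+\delta Y_{n+1}+Q_n(\xi)\qquad\text{for }2L-1\le n\le3L-2.$$

**(ii)** *There are $K>0$, $\vartheta\in(0,1)$ and $Q$ such that, for all $n$ and $i=1,\dots,n$,*

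$$Y_i\le K\big(\vartheta^iY_0+\vartheta^{n+1-i}Y_{n+1}\big)+\max_lQ(\xi_l).$$

**(iii)** *There are $r\in[1,\infty)$ and $K>0$ such that $\sum_{i=1}^nY_i^r\le K(Y_0^r+Y_{n+1}^r)+Q_n(\xi)$ for all $n$.*

*If (i) holds with $\gamma+\delta=1$ instead, the string is still $L^p$ string stable.*

The case $L=1$ of (i) is the hypothesis of [8, Theorem 1]. The Lyapunov criterion [8, Theorem 4] gives (iii) with $r=p$; see (6.25) there. Hence, when $\Omega=S=D$ and $V(0)=0$, that criterion is also covered by (i). Moreover, its initial-state term, which grows with $n$, can then be replaced by the one in (ii).

## 4. Frequency-Domain Criteria for Linear Strings

Let $D=\Omega=S=\mathbb R^k$ and

$$\dot x_i=Fx_i+G_1y_{i-1}+G_2y_{i+1},\qquad y_i=Hx_i\in\mathbb R^m, \tag{4.1}$$

where $F$ is Hurwitz and $H$ has full row rank. Put $A(s)=H(sI-F)^{-1}G_1$ and $B(s)=H(sI-F)^{-1}G_2$. For $m=1$, define

$$\Delta=1-4AB,\qquad\lambda=\frac{2A}{1+\sqrt\Delta},\qquad\mu=\frac{2B}{1+\sqrt\Delta}.$$

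Thus $\lambda$ and $\mu$ now denote the wave transfer functions. Consider the following conditions, where $\omega,\omega_0$ range over $\mathbb R$.

**(F1)** $\Delta(j\omega)\notin(-\infty,0)$.

**(F2)** $\operatorname{Re}\Delta'(j\omega)>0$ whenever $\Delta(j\omega)=0$.

**(F3)** $|\lambda(j\omega)|\le1$ and $|\mu(j\omega)|\le1$.

**(F4)** Whenever $g\in\{\lambda,\mu\}$, $|g(j\omega_0)|=1$ and $\Delta(j\omega_0)\ne0$, the first non-zero coefficient $c_l$ with $l\ge2$ in

$$\log\frac{g(j\omega_0+jv)}{g(j\omega_0)}=\sum_{l\ge1}c_lv^l$$

has non-zero real part.

The proof shows that, under (F1)–(F3), there are only finitely many such $\omega_0$ and the coefficient in question exists.

**Theorem 4 (Characterization for scalar coupling):** *Let $m=1$. The string (4.1) is $L^2$ string stable if and only if (F1)–(F3) hold. For every $p\in[1,\infty]$ with $p\ne2$, it is $L^p$ string stable if and only if (F1)–(F4) hold.*

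Conditions (F1) and (F2) exclude instability and resonance caused by reflections. Condition (F3) excludes amplification of travelling waves, and (F4) excludes growth caused by dispersion.

**Example 1:** The running example of [8] is $\dot x_i=ax_{i-1}-kx_i+bx_{i+1}$, $y_i=x_i$, with $k>0$. It is shown there to be $L^2$ string stable if $|a+b|<k$. In fact, for every $p$, it is $L^p$ string stable exactly when $|a+b|\le k$.

To see this, exclude the trivial case $a=b=0$. By reversing the string and replacing $x_i$ by $(-1)^ix_i$ if needed, assume $a\ge|b|$. For $b\ge0$, rescale time and use Theorem 2 and the extremal string in its proof.

For $b<0$, we have $\Delta(j\omega)\notin(-\infty,0]$, $\mu=b\lambda/a$ and $a/\lambda+b\lambda=k+j\omega$. Thus $\lambda=e^{j\phi}$ requires $(a+b)\cos\phi=k$, while $\lambda\to0$ at infinity. If $a+b<k$, then $|\mu|\le|\lambda|<1$. If $a+b=k$, then $|\mu|<1$, and $|\lambda|<1$ except at $\omega=0$, where $c_2=-k/(2(a-b)^3)$. If $a+b>k$, then $\lambda(0)>1$, because $a/z+bz$ decreases for $z>0$. ◁

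For $m=1$ and fixed state dimension, (F1)–(F3) define a semialgebraic set of parameters, by the Tarski–Seidenberg theorem [1]. So $L^2$ string stability is decided by finitely many polynomial inequalities. This fails already for $m=2$.

**Proposition 1:** *For $m=2$, $k=8$ and every $p\in[1,\infty]$, the set of $(F,G_1,G_2,H)$ for which (4.1) is $L^p$ string stable is not semialgebraic.*

## 5. Application to a Bidirectional Platoon

Let $y_i$ be the deviation of the position of vehicle $i$ from a uniform motion, and let

$$\ddot y_i=-d\,\dot y_i+a(y_{i-1}-y_i)+b(y_{i+1}-y_i),\qquad a,b,d>0. \tag{5.1}$$

Theorems 1, 2 and 4 of [8] do not apply to this string. Indeed, (3.2) forces $\delta>0$ and $\gamma+\delta\ge A(0)+B(0)=1$. Also, a common constant displacement of the two ends is not attenuated, which rules out Theorem 3(iii).

**Proposition 2:** *The string (5.1) is $L^2$ string stable if and only if*

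$$d^2(a+b)\ge2(a-b)^2. \tag{5.2}$$

*For $p\ne2$, it is $L^p$ string stable if and only if (5.2) is strict.*

At equality, the energy gains are therefore bounded independently of the length, but the peak gains are not.

## 6. Proofs

**Proof of Theorem 1:** We begin with sufficiency. Put $\Psi(r,s,q)=\Gamma(r+q,s+q)+q$ and $q(\xi)=\max_i\big(Q(\xi_i)+|h(\xi_i)|\big)$.

*Step 1: barriers.* Suppose that $q(\xi)\le q$ and that $b_0,\dots,b_{n+1}\ge0$ satisfy

$$b_i>\Psi(b_{i-1},b_{i+1},q),\qquad i=1,\dots,n. \tag{6.1}$$

If $Y_0(t)\le b_0$ and $Y_{n+1}(t)\le b_{n+1}$, then $Y_i(t)<b_i$ for $i=1,\dots,n$. Indeed, these $Y_i$ are continuous in time and $Y_i(0)\le q<b_i$. At a first time $\tau\le t$ with $Y_i(\tau)=b_i$ for some $i$, (3.1) and (6.1) would give $Y_i(\tau)<b_i$.

Let $\Xi_n(U,q)$ be the supremum of $Y_i(t)$ over $1\le i\le n$ and over all solutions and times with $Y_0(t),Y_{n+1}(t)\le U$ and $q(\xi)\le q$. It is non-decreasing in both arguments. It is also finite: if $U,q\le R$ and $(s_i)$ is given by (G3) for the number $3R$, then $b_i=s_i-R\ge R$ satisfies (6.1). Define

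$$g_n(U)=\lim_{q\to0^+}\Xi_n(U,q),\qquad g(U)=\sup_ng_n(U).$$

*Step 2: profiles give barriers.* Let $s_0,\dots,s_{n+1}$ be a profile with $s_0>U$. Unless $S=\{0\}$, assume also that $s_{n+1}\ge U$. We claim that

$$g_n(U)\le\max_is_i. \tag{6.2}$$

Set $b_0=U$ and $b_{n+1}=s_{n+1}$. Given $b_{i-1}<s_{i-1}$, strict monotonicity lets us choose $b_i$ with $\Gamma(b_{i-1},s_{i+1})<b_i<s_i$. Then (6.1) holds for $q=0$, and hence for small $q>0$. Step 1 gives (6.2).

In case (a), (G1) supplies arbitrarily small constant profiles, so $g(U)\to0$ as $U\to0$. Repeating an interior minimal entry of a valley produces a longer valley with the same entries. Thus (G2) and (6.2) bound $g_n(U)$ uniformly for all large $n$. The remaining $g_n(U)$ are finite, so $g(U)<\infty$. In case (b), truncations of the profiles in (G4) give both properties of $g$.

*Step 3: separating inputs from initial states.* Choose $a\in K_\infty$ with $a(U)\ge g(U)$, and with $a(U)\ge\Xi_n(U,U)$ for all integers $1\le n\le U$. Put

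$$\kappa_n(q)=\sup_{U\ge0}\max\{\Xi_n(U,q)-a(U),\,0\}.$$

Only $U\le\max(n,q)$ contribute, so $\kappa_n$ is finite and non-decreasing.

Suppose that $\kappa_n(q)\not\to0$ as $q\to0$. Then there are $\varepsilon>0$, $q_l\to0$ and $U_l\to U\le n$ with $\Xi_n(U_l,q_l)\ge a(U_l)+\varepsilon$. For every $U'>U$ this gives $a(U')\ge g_n(U')\ge a(U)+\varepsilon$, contradicting the continuity of $a$.

Hence $\kappa_n$ has a majorant $\tilde\kappa_n\in K_\infty$, and (2.2) holds with $a_1=a_2=a$ and $Q_n(\xi)=\tilde\kappa_n(q(\xi))$.

*Step 4: a string that exhausts the gain.* We turn to necessity. For $p<\infty$, take $x=(\alpha,\beta,c,e)\in\mathbb R^4$ and the closed set

$$E=\big\{(\alpha,\beta,c,e):\ c\ge\Psi(|\alpha|^{1/p},|\beta|^{1/p},|e|)^p\big\}\ni0.$$

With $d=\operatorname{dist}(\cdot,E)$, set

$$h=d^{1/p},\qquad f(u,x,w)=\big(d(u),d(w),d(x),0\big).$$

The map $f$ is globally Lipschitz, so all solutions are global. The increments of $\alpha,\beta,c$ on $[0,t]$ are $\|h(u)\|_t^p$, $\|h(w)\|_t^p$ and $\|h(x)\|_t^p$. Since $c$ increases only outside $E$,

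$$c(t)\le\max\Big\{c(0),\ \max_{\tau\le t}\Psi\big(|\alpha(\tau)|^{1/p},|\beta(\tau)|^{1/p},|e|\big)^p\Big\}.$$

This gives (3.1) with $Q=|\alpha|^{1/p}+|\beta|^{1/p}+|c|^{1/p}+|e|$.

For $p=\infty$, take $x=(c,e)$, $h(x)=c$, $\dot e=0$ and $\dot c=\operatorname{dist}\big((h(u),h(w),c,e),E\big)$, where now $E=\{c\ge\Psi(|\alpha|,|\beta|,|e|)\}$. The same argument gives (3.1) with $Q=|c|+|e|$.

Take $D=\Omega=\mathbb R^k$, with $S=\mathbb R^k$ in case (a) and $S=\{0\}$ in case (b), and assume that this string satisfies (2.2). Start every component with $e=q\ge0$ and its other coordinates zero. Apply inputs with constant outputs $U,W\ge0$, where $W=0$ in case (b). If $p<\infty$, switch them off at time $1$; note that $h(0,0,-U^p,0)=U$.

By (2.2), the limits $Z_i=\lim_{t\to\infty}Y_i(t)$ are finite, so all states converge. Then $\dot c_i$ converges, necessarily to $0$, and the limit of the point whose distance defines $\dot c_i$ lies in $E$. Therefore

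$$Z_i\ge\Psi(Z_{i-1},Z_{i+1},q)\quad(1\le i\le n),\qquad Z_0=U,\quad Z_{n+1}=W. \tag{6.3}$$

*Step 5: the conditions.* Taking $U=W=0$ and $s_i=Z_i+q$ proves (G3).

Now let $q=0$, $U>0$ and $\bar U=U+a_1(U)+a_2(U)$. Take $W=U$ in case (a) and $W=0$ in case (b). For each $n$, (6.3) is a profile bounded by $\bar U$, because $Q_n(0)=0$. A diagonal subsequence converges to an infinite profile $(z_i)$ with $z_0=U$ and $z_i\le\bar U$. Monotonicity and continuity show that $z_*=\liminf z_i$ satisfies $\Gamma(z_*,z_*)\le z_*$.

In case (a), the finite profiles are positive, since $Z_i\ge\Gamma(Z_{i-1},0)$. If none is a valley, all their entries are at least $U$, and $(z_*,z_*,z_*)$ is a valley with $z_*\ge U$. In either event there is a valley with ends at least $U$ and entries in $(0,\bar U]$. Its minimum $s$ satisfies $\Gamma(s,s)\le s$. Letting $U\to\infty$ gives (G2), and letting $U\to0$ gives (G1).

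In case (b), it suffices to find a non-increasing infinite profile with $s_0\in[U,\bar U]$. If $(z_i)$ is non-decreasing, use the constant $z_*$. Otherwise, let $l$ be the first index with $z_{l+1}<z_l$, and put $s_i=\min(z_l,\dots,z_{l+i})$. For $i\ge1$ we have $s_i=z_{l+r}$ with $1\le r\le i$. Hence

$$s_i\ge\Gamma(z_{l+r-1},z_{l+r+1})\ge\Gamma(s_{i-1},s_{i+1}),$$

which proves (G4). ◁

We next recall some facts about the Banach algebra $\mathcal M_p$ of Fourier multipliers on $L^p(\mathbb R)$, with $\mathcal M_\infty=\mathcal M_1$; see [2, Chapter 1] and [6].

* $\|g\|_\infty=\|g\|_{\mathcal M_2}\le\|g\|_{\mathcal M_p}\le\|g\|_{\mathcal M_1}$.
* The norm is unchanged by invertible affine substitutions and by multiplication with $e^{j(a+b\omega)}$, $a,b\in\mathbb R$. Closed balls are closed under a.e. convergence.
* For $g\in H^1(\mathbb R)$, $\|g\|_{\mathcal M_1}\le C(\|g\|_2\|g'\|_2)^{1/2}$ (the Carlson–Beurling inequality).
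* $e^{jb\omega^2}\notin\mathcal M_p$ for real $b\ne0$ and $p\ne2$.

For linear strings we write $N=n+1$. The transfer functions from $y_0,y_N$ to $y_i$ are obtained by solving

$$\eta_i=A(s)\eta_{i-1}+B(s)\eta_{i+1},\qquad0<i<N. \tag{6.4}$$

**Lemma 1:** *If (4.1) is $L^p$ string stable, these transfer functions have no poles in $\operatorname{Re}s\ge0$ and are bounded in $\mathcal M_p$ uniformly in $N,i$. One-sided string stability implies the same for the input $y_0$. Conversely, (4.1) is $L^p$ string stable if the uniform bound holds for both inputs and, for all $N\ge2$ and $\operatorname{Re}s\ge0$, (6.4) with $\eta_0=\eta_N=0$ has only the zero solution.*

**Proof:** By (2.2) and homogeneity, the zero-state maps have $L^p$ gain at most $a_1(1)+a_2(1)$ on every $[0,t]$. A rational transfer function with this property is stable, and time invariance gives the multiplier bound.

For $\operatorname{Re}s\ge0$, the formula $x_i=(sI-F)^{-1}(G_1\eta_{i-1}+G_2\eta_{i+1})$ identifies non-zero solutions having zero end values with eigenvectors of $(\Sigma_n)$ having outputs $\eta_i$. Under the converse hypotheses, each $(\Sigma_n)$ is therefore Hurwitz. Superposition gives (2.2) with $Q_n(\xi)=C_n|\xi|$. ◁

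**Proof of Theorem 2:** The spectral radius of $J$ is $2\sqrt{\gamma\delta}\cos(\pi/(n+1))<1$, so $(I-J)^{-1}=\sum_{l\ge0}J^l$ has non-negative entries.

Since $\lambda=\gamma+\delta\lambda^2$ and $\mu=\delta+\gamma\mu^2$, the sequence $Z_i=\lambda^iY_0+\mu^{n+1-i}Y_{n+1}$ satisfies $Z_i=\gamma Z_{i-1}+\delta Z_{i+1}$. Also $Z_0\ge Y_0$ and $Z_{n+1}\ge Y_{n+1}$. By (3.2), the interior entries satisfy $(I-J)(Y-Z)\le(Q(\xi_i))_{i=1}^n$ componentwise. This proves (3.3).

We have $\lambda\mu\le1$ and

$$1-\gamma-\delta=\frac{(1-\lambda)(1-\mu)}{1+\lambda\mu}.$$

Thus $\gamma+\delta\le1$ is equivalent to $4\gamma\delta\le1$ together with $\lambda,\mu\le1$. Since $\lambda\le\mu$ exactly when $\gamma\le\delta$, the condition $\theta(\gamma,\delta)\le1$ is equivalent to $4\gamma\delta\le1$ together with $\lambda\le1$. The stability claims follow.

For sharpness, take $\dot x_i=-x_i+\gamma x_{i-1}+\delta x_{i+1}$, $y_i=x_i$. By Young's inequality, it satisfies (3.2) with $Q=|\xi|$.

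If $4\gamma\delta>1$, then $J-I$ has a positive eigenvalue for large $n$. The tridiagonal realization from $y_0$ to $y_1$ is minimal, so Lemma 1 excludes even one-sided string stability.

If $4\gamma\delta\le1$, the static gain from $y_0$ to $y_i$ is $\lambda^i(1-\rho^{N-i})/(1-\rho^N)$, where $\rho=\lambda\mu$. For $\rho=1$ it is $\lambda^i(1-i/N)$. This is a lower bound for the $L^p$ gain, and it tends to $\lambda^i$ as $N\to\infty$. With the symmetric statement for $\mu$, this proves the remaining claims. ◁

**Proof of Theorem 3:** *(i) implies (ii).* Let $\nu(x)=|x|(1+1/\operatorname{dist}(x,\partial D))$, or $\nu(x)=|x|$ if $D=\mathbb R^k$. Its sublevel sets are compact in $D$ and shrink to $\{0\}$. Hence there is $\kappa\in K_\infty$ with $Q_n(\xi)\le\max_l\kappa(\nu(\xi_l))$ for all $n\le3L-2$. For a string of any length, put $q=\max_l\kappa(\nu(\xi_l))$.

The finitely many lengths $n\le2L-2$ are covered by assumption. For larger $n$, let $P=\lfloor(n+1)/L\rfloor$, and mark the sites $i_l=lL$ for $0\le l<P$ and $i_P=n+1$. The components strictly between $i_{l-1}$ and $i_{l+1}$ form a string of length between $2L-1$ and $3L-2$, whose $L$-th site is $i_l$. Its inputs are admissible because $\Omega=S=D$. Thus $Y_{i_l}\le\gamma Y_{i_{l-1}}+\delta Y_{i_{l+1}}+q$. The proof of (3.3) gives

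$$Y_{i_l}\le\lambda^lY_0+\mu^{P-l}Y_{n+1}+\frac q{1-\gamma-\delta},\qquad\text{with }\lambda,\mu<1.$$

At most $2L-2$ components lie between consecutive marks, and their finite gain gives (ii).

If $\gamma+\delta=1$, the same argument applies with $\lambda,\mu\le1$ and a coefficient of $q$ that depends on $n$. This gives string stability.

*(ii) implies (iii).* Sum over $i$, with $r=1$.

*(iii) implies (i).* Finite gain is immediate. Fix $L$ and $n\ge2L-1$, and put $E_l=\sum_{|i-L|\le l}Y_i^r$ for $0\le l\le L$. Apply (iii) to the blocks $|i-L|<l$, $1\le l\le L$, and to the whole string. Let $\tilde Q(\xi)$ be the sum of the initial-state terms that occur. Then

$$E_{l-1}\le K(E_l-E_{l-1})+\tilde Q,\qquad E_L\le(K+1)(Y_0^r+Y_{n+1}^r)+\tilde Q.$$

Iteration gives

$$Y_L^r=E_0\le\Big(\frac K{K+1}\Big)^L(K+1)(Y_0^r+Y_{n+1}^r)+(L+1)\tilde Q.$$

For large $L$, taking $r$-th roots gives (i) with $\gamma=\delta<1/2$. ◁

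The proof of Theorem 4 uses the following standard consequence of the Carlson–Beurling inequality.

**Lemma 2:** *Let $a,\nu>0$ and $z=a|v|^\nu$. Let $g$ be continuous on $\mathbb R$ and $C^1$ away from $0$, with*

$$|g(v)|\le\min(1,1/z),\qquad|vg'(v)|\le\min(z,1/z).$$

*Then $\|g\|_{\mathcal M_1}$ is bounded by a constant depending only on $\nu$.*

**Proof:** By dilation, assume $a=1$. Fix a smooth compactly supported $\chi$ equal to $1$ near $0$. Integrating $g'$ shows that $\tilde g=g-g(0)\chi$ satisfies $|\tilde g|+|v\tilde g'|\le C_\nu\min(z,1/z)$. Split $\tilde g$ by a smooth dyadic partition of unity. By the Carlson–Beurling inequality, the piece on $|v|\asymp2^l$ has norm at most $C'_\nu2^{-\nu|l|}$. Sum over $l\in\mathbb Z$. ◁

**Proof of Theorem 4:** The constants $c,C>0$ below do not depend on $N$, $i$ or $l$.

*Step 1: necessity of (F1) and (F2).* Both are trivial if $AB\equiv0$, so assume otherwise. Fix $N$. For all but finitely many $s$ with $\operatorname{Re}s\ge0$, (6.4) is uniquely solvable for given end values. By Lemma 1 and the maximum principle, its solutions satisfy $|\eta_i|\le K(|\eta_0|+|\eta_N|)$, with $K$ independent of $s,N,i$.

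If $\Delta(s)\ne0,1$, choose $\sigma$ with $\tanh^2\sigma=\Delta(s)$ and put $\kappa=1/(2B\cosh\sigma)$. Then $\kappa^ie^{\pm i\sigma}$ solve (6.4). Use the solution $\kappa^i\sinh(i\sigma)$ if $|\kappa|\le1$, and $\kappa^i\sinh((N-i)\sigma)$ otherwise. We obtain

$$|\sinh l\sigma|\le K|\sinh N\sigma|,\qquad1\le l<N. \tag{6.5}$$

By continuity, (6.5) also holds at the exceptional points with $\Delta\ne0,1$.

If $\Delta(j\omega)<0$, we may take $\sigma=j\phi$ with $0<\phi<\pi/2$. Since $\inf_{N\ge2}|\sin N\phi|=0$, this contradicts (6.5) with $l=1$. So (F1) holds.

Suppose that (F2) fails at $\omega_0$. Write $\Delta(s)\sim b(s-j\omega_0)^r$ with $b\ne0$, where either $r\ge2$, or $r=1$ and $\operatorname{Re}b\le0$. In both cases there is a direction $e$ with $\operatorname{Re}e\ge0$ and $be^r<0$. Along $s=j\omega_0+\varepsilon e$, we can choose $\sigma\to0$ with $\sigma/|\sigma|\to j$. For $l=\lfloor\pi/(2|\sigma|)\rfloor$ and $N=2l$, the left side of (6.5) tends to $1$ and the right side to $0$. So (F2) holds.

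*Step 2: necessity of (F3).* Under (F1), $\lambda$ and $\mu$ are continuous on the imaginary axis. Let $\mathcal Z$ be the finite set of real zeros of $\Delta(j\omega)$. Off $\mathcal Z$, the function $\rho=\lambda\mu=(1-\sqrt\Delta)/(1+\sqrt\Delta)$ has modulus less than $1$. Since $\lambda^i$ and $\mu^{N-i}$ solve (6.4), the transfer function from $y_0$ to $y_i$ is

$$T_{N,i}=\lambda^iR_{N-i,N},\qquad R_{l,N}=\frac{1-\rho^l}{1-\rho^N}. \tag{6.6}$$

It tends a.e. to $\lambda^i$ as $N\to\infty$. String stability therefore implies

$$\sup_i\|\lambda^i\|_{\mathcal M_p}<\infty. \tag{6.7}$$

This and its counterpart for $\mu$ give (F3). From now on assume (F1)–(F3). By symmetry, we treat only $\lambda$ and the input $y_0$.

*Step 3: the points where $|\lambda|=1$.* Let $\omega_0\in\mathcal Z$ and $v=\omega-\omega_0$. At $\omega_0$ we have $\lambda\mu=1$, so $|\lambda|=1$. Also $\Delta(j\omega)=j\Delta'(j\omega_0)v+O(v^2)$. By (F2), the argument of $\Delta$ stays away from $\pm\pi$ for small $v$ of either sign. Hence $\sigma=\operatorname{artanh}\sqrt\Delta$ satisfies

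$$c|v|^{1/2}\le\operatorname{Re}\sigma\le|\sigma|\le C|v|^{1/2},\qquad|v\,d\sigma/dv|\le C|\sigma|. \tag{6.8}$$

Moreover, $\rho=e^{-2\sigma}$ and $\lambda=2A(1-\Delta)^{-1/2}e^{-\sigma}$, where the factor in front of $e^{-\sigma}$ is analytic and non-zero. Thus, for small $v$,

$$\lambda(j\omega)=\lambda(j\omega_0)e^{j\tau v-\psi(v)},\qquad\operatorname{Re}\psi\ge c|v|^\nu,\qquad|v\psi'|\le C|v|^\nu, \tag{6.9}$$

with $\tau=0$ and $\nu=1/2$.

In particular, $|\lambda|<1$ in punctured neighborhoods of $\mathcal Z$. The same is true near infinity, and $|\lambda|^2$ is real analytic off $\mathcal Z$. So the set $\mathcal P=\{\omega:|\lambda(j\omega)|=1\}$ is finite.

At $\omega_0\in\mathcal P\setminus\mathcal Z$, the function $|\lambda|$ has a strict local maximum. Hence $c_1=j\tau$ is imaginary, and there is a first non-zero $c_\nu$ with $\nu\ge2$. If $\operatorname{Re}c_\nu\ne0$, then $\nu$ is even, $\operatorname{Re}c_\nu<0$, and (6.9) holds with this $\nu$.

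*Step 4: necessity of (F4).* Suppose instead that $c_\nu=jb$ with real $b\ne0$. As $i\to\infty$,

$$\left(\frac{\lambda(j\omega_0+jvi^{-1/\nu})}{\lambda(j\omega_0)}\right)^{i}e^{-j\tau vi^{1-1/\nu}}\longrightarrow e^{jbv^\nu}.$$

By (6.7), the limit belongs to $\mathcal M_p$, and $e^{jbtv^\nu}$ has the same norm for all $t>0$. Substitute $v=1+t^{-1/2}\zeta$, remove the affine part of the phase, and let $t\to\infty$. This gives $e^{jb\nu(\nu-1)\zeta^2/2}\in\mathcal M_p$, so $p=2$.

*Step 5: sufficiency, stability of each length.* The closed curve $\Delta(j\mathbb R\cup\{\infty\})$ misses the unbounded connected set $(-\infty,0)$. By the argument principle, $\Delta$ omits this set throughout $\operatorname{Re}s\ge0$. The determinant of (6.4) with zero end values is

$$\frac{(1+\sqrt\Delta)^N-(1-\sqrt\Delta)^N}{2^N\sqrt\Delta},$$

or $N2^{1-N}$ if $\Delta=0$. It does not vanish in $\operatorname{Re}s\ge0$. By Lemma 1, it remains to bound the two factors in (6.6).

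*Step 6: the factor $\lambda^i$.* For $p=2$, (F3) suffices. Otherwise (F4) gives (6.9) at every point of $\mathcal P$. Around these points take disjointly supported smooth cutoffs $\chi$, with values in $[0,1]$ and equal to $1$ near the point. With $z=i|v|^\nu$,

$$|\chi e^{-i\psi}|\le e^{-cz},\qquad|v(\chi e^{-i\psi})'|\le Cze^{-cz}.$$

Lemma 2 bounds $\chi\lambda^i$ in $\mathcal M_1$.

On the support of $1-\sum\chi$, the function $\lambda$ is smooth, $\sup|\lambda|<1$, and $\lambda$ and its derivative are $O(1/(1+|\omega|))$. Hence $(1-\sum\chi)\lambda^i$ is bounded in $H^1$, and so in $\mathcal M_1$.

*Step 7: the reflection factor $R=R_{l,N}$, $1\le l<N$.* Near a point of $\mathcal Z$, (6.8) keeps $\sigma$ in a sector $\operatorname{Re}\zeta\ge c|\zeta|$. Put $\varphi(\zeta)=2\zeta/(e^{2\zeta}-1)$. In this sector,

$$|1-e^{-2\zeta}|\asymp\min(1,|\zeta|),\qquad|\varphi(\zeta)-1|\le C\min(1,|\zeta|),\qquad|\varphi(\zeta)|\le C/|\zeta|.$$

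Also,

$$|R|\le C\frac{\min(1,l|\sigma|)}{\min(1,N|\sigma|)}\le C,\qquad\sigma\frac{dR}{d\sigma}=R\big(\varphi(l\sigma)-\varphi(N\sigma)\big).$$

The last bracket is bounded in modulus both by $C\min(1,N|\sigma|)$ and by $C/(l|\sigma|)$. Put $z=l|v|^{1/2}$. Using (6.8) and $R-1=(\rho^N-\rho^l)/(1-\rho^N)$, we get

$$|R-1|\le C\min(1,1/z),\qquad|v\,dR/dv|\le C\min(z,1/z).$$

The function $R$ extends continuously to $v=0$ with value $l/N$, and a cutoff as above satisfies $|v\chi'|\le C\min(1,z)$. Lemma 2 therefore bounds $\chi(R-1)$ in $\mathcal M_1$.

Outside fixed neighborhoods of $\mathcal Z$ we have $\sup|\rho|<1$. There, $|R-1|\le C|\rho|$ and $|R'|\le C|\rho'|$, so the remaining part of $R-1$ is bounded in $H^1$. Hence $\sup_{l,N}\|R_{l,N}\|_{\mathcal M_1}<\infty$. ◁

**Proof of Proposition 1:** For $0<r<1$ and $\kappa>0$, put

$$P=\begin{pmatrix}1&\kappa\\0&1\end{pmatrix},\quad\Pi=\begin{pmatrix}1&0\\-1&0\end{pmatrix},\quad\Lambda=\frac{rP}{s+1},\quad M=\frac{r\Pi}{s+1},\quad X_N=\begin{pmatrix}I&M^N\\\Lambda^N&I\end{pmatrix}.$$

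Consider the component with states $\alpha_1,\alpha_2,\beta_1,\beta_2\in\mathbb R^2$, output $y_i=\alpha_1+\beta_1$, and

$$\begin{aligned}\dot\alpha_1&=-\alpha_1+rP(y_{i-1}-\beta_2),&\dot\alpha_2&=-\alpha_2+rP\alpha_1,\\\dot\beta_1&=-\beta_1+r\Pi(y_{i+1}-\alpha_2),&\dot\beta_2&=-\beta_2+r\Pi\beta_1.\end{aligned}$$

Its coefficients are polynomial in $(r,\kappa)$. Its transfer matrices satisfy $(A\ \ B)X_2=(\Lambda\ \ M)$, that is, $\Lambda=A+B\Lambda^2$ and $M=B+AM^2$. Every eigenvalue of $F$ other than $-1$ is a zero of $\det X_2$.

Since $\Pi^2=\Pi$ has rank one,

$$\det X_N=1+(N\kappa-1)\Big(\frac r{s+1}\Big)^{2N}.$$

For $N=1$, all zeros have negative real part. For $N\ge2$, define

$$g_N(r)=\frac{1+\big(r\cos\frac\pi{2N}\big)^{-2N}}N.$$

All zeros have negative real part if $\kappa<g_N(r)$, and some zero has positive real part if $\kappa>g_N(r)$. We restrict to $\kappa<g_2(r)$, so that $F$ is Hurwitz, and put $g=\min_{N\ge2}g_N$.

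Let $\operatorname{Re}s\ge0$ and $W=I-B\Lambda$, so that $A=W\Lambda$. If a row vector satisfies $\zeta W=0$, then $\zeta A=0$, $\zeta M=\zeta B$ and $\zeta(I-M\Lambda)=0$. Since $\det X_1\ne0$, this forces $\zeta=0$. Thus $W$ is invertible.

For a solution of (6.4), the vectors $e_i=\eta_i-\Lambda\eta_{i-1}$ satisfy $We_i=Be_{i+1}$. The solution is therefore determined by $(\eta_0,e_N)$, and the solution space has dimension at most $4$. It contains the sequences $\eta_i=\Lambda^iv+M^{N-i}z$, whose end values are $X_N(v,z)$.

If $\kappa<g(r)$, every $X_N$ is invertible, so these are all the solutions. The transfer matrices are $(\Lambda^i\ \ M^{N-i})X_N^{-1}$. The $\mathcal M_1$ norms of $\Lambda^i$ and $M^i$ are $O((1+i)r^i)$. Hence $X_N\to I$ in $\mathcal M_1$, and the stable rational matrices $X_N^{-1}$ are uniformly bounded there. Lemma 1 gives string stability.

If $\kappa>g(r)$, some $X_N$ has a kernel vector $(v,z)\ne0$ at a point with $\operatorname{Re}s>0$. Then $\eta_1=(I-\Lambda M)M^{N-1}z\ne0$, since otherwise $v=-M^Nz=0$ and $z=-\Lambda^Nv=0$. So $(\Sigma_{N-1})$ has an exponentially growing output with zero inputs.

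Thus $g(r)$ is the supremum of the string stable values of $\kappa<g_2(r)$. If the set in the proposition were semialgebraic, $g$ would be a semialgebraic function. Then $\Phi(r,g(r))\equiv0$ for some non-zero polynomial $\Phi$ [1].

The $g_N$ are distinct rational functions, so $\Phi(r,g_N(r))\not\equiv0$ for all $N$ larger than some $N_0$. For each such $N$, $g=g_N$ at only finitely many points. Outside a countable set, therefore, $g=\min_{N\le N_0}g_N\ge2/N_0$. But $\limsup_{r\to1}g(r)\le\inf_Ng_N(1)=0$, a contradiction. ◁

**Proof of Proposition 2:** By symmetry, assume $a\ge b$. Here $A=a/P$ and $B=b/P$, with $P(s)=s^2+ds+a+b$. The relation $\Delta(j\omega)\le0$ requires $P(j\omega)$ to be real with $P^2\le4ab$, and hence $\omega=0$ and $a=b$.

If $a=b$, then $\Delta(0)=0$, $\Delta'(0)=d/a>0$, and $|\lambda|^2=|\mu|^2=|\rho|<1$ for $\omega\ne0$. So (F1)–(F4) hold.

Let $a>b$. Then (F1) and (F2) hold, $\mu=b\lambda/a$, $|\lambda|^2<a/b$ and $a/\lambda+b\lambda=P$. The map $z\mapsto a/z+bz$ is injective on $0<|z|<\sqrt{a/b}$. It sends the unit circle to the ellipse with real and imaginary semiaxes $a+b$ and $a-b$, and the punctured unit disc to its exterior. Thus $|\lambda(j\omega)|\le1$ exactly when

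$$\Big(1-\frac{\omega^2}{a+b}\Big)^2+\frac{d^2\omega^2}{(a-b)^2}\ge1,$$

with equality exactly when $|\lambda|=1$. This holds for all $\omega$ if and only if (5.2) holds. In that case $|\mu|<1$, and $|\lambda|=1$ only at $\omega=0$.

Near $s=0$, write $\lambda=e^{-\psi}$ with $\psi=\tau s+\psi_2s^2+\psi_3s^3+\cdots$. Then

$$(a+b)(\cosh\psi-1)+(a-b)\sinh\psi=s^2+ds.$$

This gives $\tau=d/(a-b)$ and $(a-b)\psi_2=1-(a+b)\tau^2/2$. If (5.2) is strict, then $c_2=\psi_2<0$ and (F4) holds. At equality, $\psi_2=0$ and $\psi_3=-\tau^3/6$. Then $c_3=-j\tau^3/6$, and (F4) fails. Theorem 4 gives the result. ◁

## 7. Concluding Remarks

Theorems 1 and 2 determine what the gain estimates (3.1) and (3.2) imply, and Theorem 4 settles two-sided string stability for linear strings with stable components and scalar coupling. Two questions are not resolved here.

- For individual nonlinear or vector-coupled strings, Theorem 3 characterizes exponential attenuation, but not string stability without attenuation. By Proposition 1, a general answer cannot consist of finitely many polynomial inequalities.
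- A one-sided version of Theorem 4 needs a separate analysis, because $|\lambda|$ may then be less than $1$ at a zero of $\Delta$. Other boundary conditions, such as the free rear end considered in [15] and [19], also change the reflection factor.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] P. Brenner, V. Thomée and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Mathematics 434, Springer, 1975.

[3] R. L. Dobrushin and S. B. Shlosman, "Constructive criterion for the uniqueness of Gibbs field", in *Statistical Physics and Dynamical Systems*, Birkhäuser, 1985.

[4] S. Dashkovskiy, B. S. Rüffer and F. R. Wirth, "An ISS small gain theorem for general networks", *Math. Control Signals Systems*, 19, 2007.

[5] A. Farnam and A. Sarlette, "String stability towards leader thanks to asymmetric bidirectional controller", arXiv:1603.05498.

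[6] L. Hörmander, "Estimates for translation invariant operators in $L^p$ spaces", *Acta Math.*, 104, 1960.

[7] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-gain theorem for ISS systems and applications", *Math. Control Signals Systems*, 7, 1994.

[8] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Sufficient conditions for string stability", arXiv:2511.08027.

[9] D. Martinec, I. Herman and M. Šebek, "On the necessity of symmetric positional coupling for string stability", arXiv:1603.06970.

[10] A. Mironchenko, C. Kawan and J. Glück, "Nonlinear small-gain theorems for input-to-state stability of infinite interconnections", *Math. Control Signals Systems*, 33, 2021.

[11] N. Noroozi, A. Mironchenko and F. R. Wirth, "A relaxed small-gain theorem for infinite networks", arXiv:2011.10876.

[12] J. Ploeg, N. van de Wouw and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: application to vehicle platooning", *IEEE Trans. Control Syst. Technol.*, 22, 2014.

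[13] B. Simon, "Correlation inequalities and the decay of correlations in ferromagnets", *Comm. Math. Phys.*, 77, 1980.

[14] H. Stein Shiromoto, V. Andrieu and C. Prieur, "Interconnecting a system having a single input-to-state gain with a system having a region-dependent input-to-state gain", arXiv:1503.02884.

[15] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings", *IEEE Trans. Automat. Control*, 49, 2004.

[16] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems", *IEEE Trans. Automat. Control*, 41, 1996.

[17] V. Thomée, "Stability of difference schemes in the maximum-norm", *J. Differential Equations*, 1, 1965.

[18] R. A. Toupin, "Saint-Venant's principle", *Arch. Rational Mech. Anal.*, 18, 1965.

[19] K. Yamamoto and M. C. Smith, "Bounded disturbance amplification for mass chains with passive interconnection", *IEEE Trans. Automat. Control*, 61, 2016; arXiv:2212.12696.
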